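# Timing Errors Limit the Arrow-Hurwicz-Uzawa Least Squares Flow over Fast Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast periodic switching of the network can turn the Arrow-Hurwicz-Uzawa flow into an approximate least squares solver. We ask whether the switching only has to be fast, or also punctual. For independent random switching, we compute the limit of the stationary mean-square error as the period $T$ tends to zero, and characterize when it is positive. It can be positive even if every graph in use solves the problem exactly on its own. For a cyclic schedule with relative timing errors of size $\delta$, we determine the order of the error under two algebraic conditions. It is $T+\min\{1,\delta/\sqrt T\}$ for random timing errors and $T+\min\{1/T,\delta/T^2\}$ for the worst ones. Beyond an optimal speed, faster switching is therefore harmful. Finally, switching can make the node states grow like $\sqrt t$, and never faster.

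**Keywords:** Distributed Algorithms; Least Squares; Switching Networks; Averaging; Timing Jitter.

## 1 Introduction

When the rows of an inconsistent linear equation are spread over a network, the nodes have to agree on a point that generally solves none of their own equations. Changing links complicate this task. Existing methods for changing links use memory of past messages [15], diminishing step sizes [10], or projection consensus when an exact solution exists [16].

Liu, Lageman, Anderson and Shi [9] studied a particularly simple solver of Arrow-Hurwicz-Uzawa type. On a fixed graph it converges unless an oscillation escapes the damping supplied by the equations. Their simulations show that fast periodic switching can bring the nodes near the solution even when no single graph does.

Averaging theory [3, 7, 11, 14] suggests that the exact switching times should not matter. The long-time conclusions of that theory, however, assume that the averaged system has an attracting state, and here this often fails. A schedule that treats all pairs of nodes alike averages to a multiple of the complete graph. With at least three nodes and two unknowns, that graph always carries undamped oscillations. We show that timing then becomes decisive.

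- For random switching, we obtain the fast switching limit of the error from a linear matrix equation. Random link failures make the star graph an approximate solver, but not the complete graph.
- For cyclic schedules with jitter $\delta$, we prove matching upper and lower bounds. The best attainable error has order $\delta^{2/3}$ for random jitter and $\delta^{1/3}$ for worst-case jitter.
- We show that switching between two converging graphs can give unbounded states, and we find the largest possible growth order.

Section 2 sets up the problem. Section 3 treats random switching and Section 4 treats jitter. Section 5 concerns unbounded trajectories, and Section 6 concludes.

## 2 Problem Definition

### 2.1 Linear Equation

Let $H\in\mathbb R^{N\times m}$ have rank $m$ and rows $h_i^\top$, and let $z\in\mathbb R^N$. Let $y^*$ be the least squares solution of $z=Hy$, with residual $e=Hy^*-z$. Put
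$$x^*=\mathbf 1\otimes y^*,\qquad C=\operatorname{diag}(h_1^\top,\dots,h_N^\top),\qquad g=-C^\top e .$$
The blocks $g_i=-e_ih_i$ sum to zero.

### 2.2 Network

At time $t$ the network is a simple undirected graph on $N$ nodes with Laplacian $L(t)$. We write $L$ also for $L\otimes I_m$. Time is divided into slots $[kT,(k+1)T)$.

Each model below has a mean Laplacian $\bar L$, whose weighted graph is assumed connected. Its *undamped modes* are
$$\mathcal U_\lambda=\ker(\bar L-\lambda I)\cap\ker C,\qquad \mathcal U=\bigoplus_\lambda\mathcal U_\lambda ,$$
with orthogonal projections $P_\lambda$ and $P$. Since $H$ has rank $m$, we have $\mathcal U_0=\{0\}$.

### 2.3 Distributed Flows

The flow of [9] is
$$\dot x=-L(t)v-C^\top(Cx-z),\qquad \dot v=L(t)x. \tag{1}$$
The sum $\sum_i v_i$ is conserved and does not affect $x$, so we work throughout on the subspace where it vanishes. Define
$$J(L)=\begin{bmatrix}0&-L\\L&0\end{bmatrix},\qquad D=[\,C\ \ 0\,],\qquad M(L)=J(L)-D^\top D,\qquad \bar M=M(\bar L).$$
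Then $u=(x-x^*,v)$ obeys $\dot u=M(L(t))u-D^\top e$. Solutions of the homogeneous equation $\dot w=M(L(t))w$ satisfy
$$\tfrac{d}{dt}\|w\|^2=-2\|Dw\|^2. \tag{2}$$
In particular, the distance between two solutions of (1) never increases.

The mean network has the equilibrium $u^*=(0,v^*)$, where $v^*=\bar L^+g$. Note that $Pg=Pv^*=0$. The samples $w_k=u(kT)-u^*$ obey an affine recursion
$$w_{k+1}=\Phi_kw_k+\beta_k,$$
obtained by integrating $\dot w=M(L(t))w+J(L(t)-\bar L)u^*$ over slot $k$.

**Proposition 1.** *The space $\mathcal Z=\mathcal U\times\mathcal U$ is the largest $\bar M$-invariant subspace of $\ker D$, and $\mathcal Z^\perp$ is invariant too. The matrix $\bar M$ is invertible, skew-symmetric on $\mathcal Z$, and Hurwitz on $\mathcal Z^\perp$.*

*Proof.* The skew-symmetric matrix $J(\bar L)$ preserves $\mathcal Z$, and $D$ annihilates $\mathcal Z$. This gives both invariances.

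By (2), no eigenvalue of $\bar M$ has positive real part, and an eigenvector $(\zeta,\zeta')$ with eigenvalue $\imath\omega$, $\omega\in\mathbb R$, has $C\zeta=0$. Hence $-\bar L\zeta'=\imath\omega\zeta$ and $\bar L\zeta=\imath\omega\zeta'$. For $\omega=0$ this forces $\zeta=\zeta'=0$. Otherwise $\zeta$ lies in the complexification of $\mathcal U_{|\omega|}$ and $\zeta'=\mp\imath\zeta$.

Finally, $\bar M$ is skew-symmetric on any invariant subspace of $\ker D$, so such a subspace is spanned by eigenvectors of this kind. $\square$

We call a fixed connected graph *converging* if its space $\mathcal U$ is zero. For a simple Laplacian spectrum, this is the spanning condition of [9, Theorem 1]. For repeated eigenvalues it is stronger, because an eigenvector of $L\otimes I_m$ need not be a Kronecker product. For instance, the complete graph has $\dim\mathcal U\ge(N-1)m-N$.

### 2.4 Discussions

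#### 2.4.1 Relation to Averaging

Monmarché and Strickler [11] expand the invariant law of a rapidly switched system around the attracting point of its averaged flow. That setting corresponds to $\mathcal U=\{0\}$. Jeter et al. [5] report numerical differences between periodic and random switching in synchronization problems.

Our proof of Theorem 1 projects the second moment equation onto its resonant part. This idea comes from Davies' weak coupling limit [2].

#### 2.4.2 Relation to Stochastic Extragradient Methods

On bilinear games, the stochastic extragradient method has an error floor that does not vanish with the step size [4, 8]. Both damping and noise enter at second order there, and the same balance underlies Theorem 1. That floor shrinks with the noise level. Here the randomness also supplies the damping, so the floor can persist at full size under arbitrarily weak noise.

## 3 Random Switching

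In this section the maps $s\mapsto L((k+s)T)$, $0\le s<1$, are independent copies of a random piecewise constant map $\Lambda$ whose law does not depend on $T$. Put
$$\bar L=\mathbb E\int_0^1\Lambda(s)\,ds,\qquad B=\int_0^1\Lambda(s)\,ds-\bar L,\qquad K=-\frac12\,\mathbb E\int_0^1\!\!\int_0^s[\Lambda(s),\Lambda(r)]\,dr\,ds,$$
where $[\cdot,\cdot]$ is the commutator. Let $\pi(X)=\sum_\lambda P_\lambda XP_\lambda$. The stationary error is
$$\mathcal E=\lim_{k\to\infty}\frac1T\int_{kT}^{(k+1)T}\mathbb E\|x(t)-x^*\|^2\,dt .$$
We assume:

**A1.** No nonzero subspace of $\ker C$ is almost surely invariant under $\bar L+B$.

If the graph is constant within slots, then $K=0$. In that case A1 is necessary for the flow to forget its initial state, since a subspace violating it carries oscillations of constant norm.

### 3.1 Convergence Result

**Theorem 1.** *Under A1, there is exactly one symmetric matrix $S=\pi(S)$ with*
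$$\mathcal L(S):=\pi\Big(\tfrac12\mathbb E[B,[B,S]]-[K,S]\Big)=\pi\big(\mathbb E\,Bv^*v^{*\top}B\big). \tag{3}$$

*(i) For small $T$, the limit $\mathcal E$ exists, is independent of the initial state, and satisfies*
$$\mathcal E=\tfrac12\operatorname{tr}S+O(T).$$

*(ii) We have $0\preceq S\preceq\|v^*\|^2P$. Moreover, $S=0$ if and only if $PBv^*=0$ almost surely.*

If $\pi(K)=0$, then multiplying $B$ by a nonzero constant does not change (3). The limiting error is then independent of the strength of the randomness.

*Proof.* **Step 1. Expansion over one slot.** Write $J_B=J(B)$. The Peano-Baker series gives
$$\Phi=I+T(\bar M+J_B)+T^2\big(\tfrac12(\bar M+J_B)^2+\Omega\big)+O(T^3),\qquad \beta=TJ_Bu^*+O(T^2),$$
where $\Omega=\frac12\int_0^1\int_0^s[M(\Lambda(s)),M(\Lambda(r))]\,dr\,ds$. Since $D$ vanishes on $\mathcal Z$, the compression of $\bar\Omega=\mathbb E\Omega$ to $\mathcal Z$ is the skew-symmetric matrix $\operatorname{diag}(PKP,PKP)$.

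As $\bar M$ is invertible and $\mathbb E\beta=O(T^2)$, the vector $\mu=(I-\mathbb E\Phi)^{-1}\mathbb E\beta$ is $O(T)$. We obtain
$$w_{k+1}-\mu=\Phi_k(w_k-\mu)+\eta_k,\qquad \mathbb E\eta=0,\qquad \eta=TJ_Bu^*+O(T^2).$$
On symmetric matrices, the map $\mathcal T(X)=\mathbb E\,\Phi X\Phi^\top$ expands as
$$\mathcal T=I+T\mathcal A+T^2(\tfrac12\mathcal A^2+\mathcal D)+O(T^3), \tag{4}$$
where
$$\mathcal AX=\bar MX+X\bar M^\top,\qquad \mathcal DX=\tfrac12\mathbb E[J_B,[J_B,X]]+\bar\Omega X+X\bar\Omega^\top .$$

**Step 2. An a priori estimate.** We use the Frobenius inner product. By Proposition 1, $\mathcal A$ is skew-adjoint on the matrices supported on $\mathcal Z$, and invertible on their orthogonal complement. Hence the orthogonal projection $\Pi$ onto $\ker\mathcal A$ satisfies $\Pi\mathcal A=0$.

The kernel consists of the symmetric matrices supported on $\mathcal Z$ that commute with $J(\bar L)$. They have the form
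$$\begin{bmatrix}X_1&-X_2\\X_2&X_1\end{bmatrix},\qquad X_1=\pi(X_1)=X_1^\top,\quad X_2=\pi(X_2)=-X_2^\top. \tag{5}$$
For such $X$ we have $\operatorname{tr}(\bar\Omega X^2)=0$, and therefore
$$-\langle X,\mathcal DX\rangle=\tfrac12\mathbb E\|[J_B,X]\|^2\ge a\|X\|^2 \tag{6}$$
for some $a\in(0,1]$. Indeed, if the expectation vanishes, the range of $X$ is almost surely invariant under $J(\bar L+B)$. The first and second components of the vectors in this range then span a subspace of $\ker C$ invariant under $\bar L+B$. So $X=0$ by A1.

Suppose now that $\Sigma-\mathcal T\Sigma=T^2R$. By (4), $\|\mathcal A\Sigma\|\lesssim T(\|R\|+\|\Sigma\|)$, so
$$\|\Sigma-\Pi\Sigma\|\lesssim T(\|R\|+\|\Sigma\|). \tag{7}$$
Applying $\Pi$ to the equation and using (7) gives
$$-\Pi\mathcal D\,\Pi\Sigma=\Pi R+O\big(T(\|R\|+\|\Sigma\|)\big). \tag{8}$$
Together, (6)–(8) show that for some $c_0>0$,
$$\|\Sigma\|\lesssim\|R\|/a\qquad\text{whenever }T\le c_0a. \tag{9}$$
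All Laplacians have operator norm at most $N$, so the constants in (7)–(9) depend only on $H$ and $\bar L$.

**Step 3. Stationarity.** The map $\mathcal T$ preserves the positive semidefinite cone and does not increase the trace on it. Its spectral radius is thus at most one. By the Perron-Frobenius theorem for proper cones [1], the spectral radius is an eigenvalue. Taking $R=0$ in (9) excludes the eigenvalue one, so the spectral radius is less than one.

The solution with $w_0=\mu$ has constant mean, and its covariance tends to
$$\Sigma=\sum_{k\ge0}\mathcal T^k(\mathbb E\eta\eta^\top).$$
Every other solution approaches this one in mean square. Hence $\mathcal E$ exists and is independent of the initial state. Within slot $k$ the state moves by $O(T(1+\|w_k\|))$. Writing $\Sigma_{xx}$ for the upper left block of $\Sigma$, we get
$$\mathcal E^{1/2}=(\operatorname{tr}\Sigma_{xx})^{1/2}+O\big(T(1+\|\Sigma\|^{1/2})\big). \tag{10}$$

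**Step 4. The limit.** This $\Sigma$ solves $\Sigma-\mathcal T\Sigma=T^2R$ with
$$R=\operatorname{diag}(\mathbb E\,Bv^*v^{*\top}B,\,0)+O(T).$$
For symmetric $Y$ and symmetric $S=\pi(S)$, direct computation gives
$$\Pi\operatorname{diag}(Y,0)=\tfrac12\operatorname{diag}(\pi Y,\pi Y),\qquad -\Pi\mathcal D\operatorname{diag}(S,S)=\operatorname{diag}(\mathcal LS,\mathcal LS).$$
By (6), $\langle S,\mathcal LS\rangle\ge a\|S\|^2$, so (3) has a unique solution. By (6)–(9), $\Sigma=\frac12\operatorname{diag}(S,S)+O(T)$. Now (10) proves (i).

For (ii), write
$$-\mathcal LS=GS+SG^\top+\pi(\mathbb E\,BSB),\qquad G=\pi\big(K-\tfrac12\mathbb EB^2\big).$$
By the Lie product formula, $e^{-t\mathcal L}$ preserves positive semidefiniteness. So does $\mathcal L^{-1}=\int_0^\infty e^{-t\mathcal L}dt$. The bounds on $S$ follow from
$$\mathcal LP=\pi\big(\mathbb E\,B(I-P)B\big),\qquad 0\preceq v^*v^{*\top}\preceq\|v^*\|^2(I-P).$$
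Finally, the right side of (3) is positive semidefinite with trace $\mathbb E\|PBv^*\|^2$. $\square$

### 3.2 Graph Feasibility

Fix a connected graph on $N\ge4$ nodes. In each slot, keep each edge independently with probability $p\in(0,1)$. The Laplacian of the single edge $ij$ is $L^{ij}=I-\tau_{ij}$, where $\tau_{ij}$ exchanges blocks $i$ and $j$.

A subspace as in A1 is invariant under the exchanges along edges, hence under all block permutations. Its elements satisfy $h_i^\top\zeta_j=0$ for all $i,j$, and so vanish. Thus A1 always holds. By Theorem 1, $\mathcal E\to0$ as $T\to0$ exactly when
$$(\zeta_i-\zeta_j)^\top(v_i^*-v_j^*)=0\quad\text{for all edges }ij\text{ and all }\zeta\in\mathcal U. \tag{11}$$

**[Star Graph]** Let node 1 be the centre. The largest eigenvalue is simple and its eigenvector has no zero entry, so it contributes nothing to $\mathcal U$. The eigenvectors of the other positive eigenvalue vanish at the centre. Hence $\zeta_1=0$ for all $\zeta\in\mathcal U$. At a leaf $i$ we have $p(v_i^*-v_1^*)=-e_ih_i$, so (11) holds. Thus $\mathcal E=O(T)$ for all data, although the star itself is not converging when $m\ge2$.

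**[Complete Graph]** Here $v^*=g/(pN)$ and
$$\mathcal U=\Big\{\zeta:\ \sum_i\zeta_i=0,\ \ h_i^\top\zeta_i=0\text{ for all }i\Big\}.$$
Suppose that the rows of $H$ are pairwise linearly independent and that some $e_j\ne0$. Take three other nodes $i,k,l$, and $\zeta_i\perp h_i$ with $h_j^\top\zeta_i\ne0$. Since $h_k^\perp+h_l^\perp=\mathbb R^m$, this extends to some $\zeta\in\mathcal U$ supported on $\{i,k,l\}$. It violates (11) on the edge $ij$. So the limiting error is positive for every $p\in(0,1)$.

**[Path Graph]** With the same data and $N=2^d$, draw instead a uniformly random labelled path in each slot. Each such path is converging [9, Section 3.3], so A1 holds. The mean graph is a multiple of the complete graph.

Suppose $S=0$. Any two edges lie on a common Hamiltonian cycle, and deleting either of them gives a path. Hence all the vectors $PL^{ij}g$ are equal. They sum to $NPg=0$, so they vanish, which contradicts the previous case. Thus the limiting error is positive, although every graph used is an exact solver.

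### 3.3 Large Networks

For the complete graph with link failures, the limit can be made explicit. Suppose that $m\ge2$, $\|h_i\|=1$, and $\Gamma=H^\top H/N\succeq\gamma I$ with $\gamma>0$. Put $Q_i=I-h_ih_i^\top$ and $\mathcal Q(Y)=\frac1N\sum_iQ_iYQ_i$. The map $\mathcal Q$ contracts the trace norm of symmetric matrices by the factor $1-\gamma$. So there is a unique symmetric $Y$ with
$$Y=\mathcal Q(Y)+\frac1N\sum_ie_i^2h_ih_i^\top .$$
This $Y\succeq 0$ is the stationary covariance of the randomized Kaczmarz iteration for $z=Hy$, whose error horizon was bounded by Needell [12].

**Proposition 2.** *With an implied constant depending only on $m$ and $\gamma$,*
$$\lim_{T\to0}\frac{\mathcal E}{N}=\frac{\operatorname{tr}Y-\|e\|^2/N}{2(pN)^2}\,\big(1+O(1/N)\big).$$
*If $\Gamma=I/m$, the numerator equals $(m-1)\|e\|^2/N$.*

*Proof.* Let $X=S+v^*v^{*\top}$, with $m\times m$ blocks $X_{ij}$. Put $W=\sum_iX_{ii}$ and $s=\operatorname{tr}W$. Equation (3) says that $P\Xi P=0$ for
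$$\Xi=\sum_{k<l}(X-\tau_{kl}X\tau_{kl}).$$
The block rows and columns of $X$ sum to zero, which gives
$$\Xi_{ij}=(2N-1)X_{ij}-X_{ji}+X_{ii}+X_{jj}-\mathbb 1_{i=j}(NX_{ii}+W).$$
Compression by $P$ removes the terms $X_{ii}+X_{jj}$. Therefore
$$(2N-1)S=PX'P+NP\Delta P,\qquad X'_{ij}=X_{ji},\quad \Delta=\operatorname{diag}(X_{ii}+W/N).$$

The matrix $X'$ is the sum of $(I\otimes U)X(I\otimes U)$ over the $m^2$ matrix units $U$. Its trace norm is thus at most $m^2s$.

Next, $P=\operatorname{diag}(Q_i)-F$, where $F$ is the orthogonal projection with blocks $Q_i(I-\Gamma)^{-1}Q_j/N$. Since $\operatorname{tr}\Gamma=1$ and $m\ge2$, we have $I-\Gamma\succeq\gamma I$, so $\|F_{ii}\|\le1/(\gamma N)$. The matrix $\Delta$ is block diagonal and positive semidefinite, with trace $2s$. Hence the diagonal blocks of $F\Delta$, $\Delta F$ and $F\Delta F$ have total trace norm $O(s/N)$.

Using $Q_iX_{ii}Q_i=S_{ii}$, we conclude that $2S_{ii}=S_{ii}+Q_iWQ_i/N$, up to errors of total trace norm $O(s/N)$. Summing over $i$ gives
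$$W=\mathcal Q(W)+\sum_iv_i^*v_i^{*\top}+O(s/N),\qquad\text{so}\qquad W=\frac{N}{(pN)^2}\,Y+O(s/N).$$
The formula follows from $\operatorname{tr}S=s-\|e\|^2/(pN)^2$ and
$$\operatorname{tr}Y-\|e\|^2/N=\operatorname{tr}\big(Y(I-\Gamma)\big)\ge\gamma\operatorname{tr}Y.$$
For $\Gamma=I/m$, this identity gives $\operatorname{tr}Y=m\|e\|^2/N$. $\square$

## 4 Cyclic Switching with Jitter

Fix Laplacians $L_0,\dots,L_q$ and numbers $0=s_0<s_1<\dots<s_{q+1}=1$. Each slot runs through $L_0,\dots,L_q$ in order. In slot $k$, the switch to $L_j$ occurs at time
$$(k+s_j+\delta\xi_{k,j})T,\qquad |\xi_{k,j}|\le1,\quad j=1,\dots,q .$$
If $L_q=L_0$, every switch is jittered. The mean Laplacian is $\bar L=\sum_j(s_{j+1}-s_j)L_j$. We use two conditions.

**A2.** No nonzero $\zeta$ in any $\mathcal U_\lambda$ satisfies $CL_j\zeta=0$ for all $j$.

**A3.** $PL_jv^*\ne0$ for some $j$.

Condition A2 says that the individual graphs expose the undamped modes to the equations. Condition A3 says that they also couple these modes to the multiplier $v^*$.

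### 4.1 Convergence Result

**Theorem 2.** *Assume A2 and A3. There are $T_0,\delta_0>0$ such that the following estimates hold for $0<T\le T_0$ and $0\le\delta\le\delta_0$, with constants independent of $T$, $\delta$ and the initial state.*

*(i) If the $\xi_{k,j}$ are i.i.d. with mean zero and positive variance, then*
$$\mathcal E^{1/2}\asymp T+\min\Big\{1,\frac{\delta}{\sqrt T}\Big\}.$$

*(ii) The worst-case error $\mathcal W=\sup_\xi\limsup_{t\to\infty}\|x(t)-x^*\|$ satisfies*
$$\mathcal W\asymp T+\min\Big\{\frac1T,\frac{\delta}{T^2}\Big\}.$$

*The upper bounds require only A2.*

An exactly periodic schedule thus has error of order $T$. For small $\delta>0$, the best period in $(0,T_0]$ and the resulting error both have order $\delta^{2/3}$ in case (i), and $\delta^{1/3}$ in case (ii).

*Proof.* Take $T_0\le\delta_0\le\frac14\min_j(s_{j+1}-s_j)$, and decrease both as needed. Let $P_{\mathcal Z}$ be the orthogonal projection onto $\mathcal Z$.

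**Step 1. Dependence on the jitter.** Put $J_j=J(L_{j-1}-L_j)$ and $\psi_j=J_ju^*$. The weighted mean of the vectors $PL_jv^*$ is $Pg=0$. So A3 implies that $P_{\mathcal Z}\psi_j\ne0$ for some $j$, and that $(L_j-\bar L)v^*\ne0$ for some $j$.

Let $(\Phi_\circ,\beta_\circ)$ be the slot map without jitter. As in the proof of Theorem 1, it has a fixed point $\mu_\circ=O(T)$. The slot map is a composition of affine flows and is smooth in their durations. Hence
$$\begin{aligned}\Phi_k&=\Phi_\circ+T\delta\sum_j\xi_{k,j}\big(J_j+O(T)\big)+O(T^2\delta^2),\\ \beta_k&=\beta_\circ+T\delta\sum_j\xi_{k,j}\big(\psi_j+O(T)\big)+O(T^2\delta^2),\end{aligned} \tag{12}$$
where the $O(T)$ terms do not depend on $\xi$. For $d_k=w_k-\mu_\circ$ this gives
$$d_{k+1}=\Phi_kd_k+T\delta\sum_j\xi_{k,j}\psi_j+O(T^2\delta). \tag{13}$$

**Step 2. The damping rate is at least of order $T^2$.** Let $n=\lceil1/T\rceil$. We claim that, for any jitter, homogeneous solutions satisfy
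$$\int_0^{nT}\|Dw\|^2dt\gtrsim T^2\|w(0)\|^2. \tag{14}$$
Normalize $\|w(0)\|=1$. By (12), $w(t)=e^{t\bar M}w(0)+O(T+\delta)$ on $[0,nT]$.

Each interval on which $L_j$ is active has length of order $T$. If $t'$ is its midpoint, then on this interval
$$Dw(t)=Dw(t')+(t-t')DM(L_j)w(t')+O(T^2).$$
The interval therefore contributes at least $cT^3(\|Dw(t')\|^2+\|DM(L_j)w(t')\|^2)-O(T^5)$. Summing, the integral in (14) is at least
$$cT^2\Big(\sum_j\int_0^1\big(\|De^{t\bar M}w(0)\|^2+\|DM(L_j)e^{t\bar M}w(0)\|^2\big)dt-O(T+\delta)\Big).$$
The sum is a quadratic form in $w(0)$, whose kernel is an $\bar M$-invariant subspace of $\ker D$. If this kernel were nonzero, it would contain a complex eigenvector $(\zeta,\mp\imath\zeta)$ as in Proposition 1, with $CL_j\zeta=0$ for all $j$. The real or imaginary part of $\zeta$ would contradict A2. This proves (14). By (2),
$$\|\Phi_{k+l-1}\cdots\Phi_k\|\lesssim e^{-clT^3}\quad\text{for all }k,l\ge0. \tag{15}$$

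**Step 3. Near $\mathcal Z$, the damping rate is at most of order $T^2$.** Let $\Psi$ be $\Phi_\circ$ or $\Phi_\circ^\top$. Then $(\Psi-I)/T$ is within $O(T)$ of $\bar M$ or $\bar M^\top$. Let $P'$ be its Riesz projection for the eigenvalues near the imaginary axis [6]. It is real, commutes with $\Psi$, and equals $P_{\mathcal Z}+O(T)$ by Proposition 1.

A homogeneous solution starting from a unit vector in the range of $P'$ stays within $O(T)$ of $\ker D$ for one slot. By (2), its squared norm drops by $O(T^3)$. The same holds for $\Phi_\circ^\top$, which is a product of flows of the matrices $M(-L_j)$. Polar decomposition now gives an orthogonal map $V$ of $\operatorname{range}P'$ with
$$\Psi|_{\operatorname{range}P'}=V+O(T^3). \tag{16}$$

**Step 4. Proof of (i).** By (15), $\mathcal T$ has spectral radius less than one. So $\Sigma$ and $\mathcal E$ exist, and (7) and (10) hold. Put $\vartheta=\min\{1,\delta^2/T\}$. By (12),
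$$\eta_k=T\delta\sum_j\xi_{k,j}\psi_j+O(T^2\delta),\qquad \mathbb E\Phi=\Phi_\circ+O(T^2\delta^2).$$
Thus $R=T^{-2}\mathbb E\eta\eta^\top$ has norm $O(\delta^2)$, and (15) gives $\operatorname{tr}\Sigma\lesssim\delta^2/T$.

Here $B=\delta\sum_j\xi_{0,j}(L_{j-1}-L_j)$. For $\delta>0$, a subspace almost surely invariant under $\bar L+B$ is invariant under $\bar L$ and under each $\mathbb E(\xi_{0,j}B)$, hence under every $L_j$. If nonzero, it contains an eigenvector of $\bar L$. So A2 implies A1, and (6) holds with $a\asymp\delta^2$. For $T\le c_0a$, (9) gives $\operatorname{tr}\Sigma\lesssim1$. Altogether, $\operatorname{tr}\Sigma\lesssim\vartheta$.

For the reverse bound, Jensen's inequality gives
$$\operatorname{tr}\Sigma=\sum_{k\ge0}\mathbb E\|\Phi_k\cdots\Phi_1\eta_0\|^2\ge\sum_{k\ge0}\mathbb E\|(\mathbb E\Phi)^k\eta_0\|^2 .$$
Both $\mathbb E\Phi$ and $\Phi_\circ$ are contractions, so their $k$-th powers differ by $O(kT^2\delta^2)$. Applying $P'$ and using (16), we find
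$$\|(\mathbb E\Phi)^k\eta_0\|\ge\|P_{\mathcal Z}\eta_0\|-O\big(T+kT^2(T+\delta^2)\big)\|\eta_0\|.$$
By Step 1, $\mathbb E\|P_{\mathcal Z}\eta_0\|^2\asymp\mathbb E\|\eta_0\|^2\asymp T^2\delta^2$. For a small fixed $c$, every term with $k\le c/(T^2(T+\delta^2))$ is therefore of order at least $T^2\delta^2$. Hence
$$\operatorname{tr}\Sigma\gtrsim\frac{\delta^2}{T+\delta^2}\asymp\vartheta .$$

By (7), $\|\Sigma-\Pi\Sigma\|\lesssim T\vartheta$. The diagonal blocks in (5) are equal, so $\operatorname{tr}\Sigma_{xx}\asymp\vartheta$. In view of (10), it remains to show that $\mathcal E\gtrsim T^2$.

Start at $w_0=\mu$, so that $\mathbb Eu(t)=u^*+O(T)$ for all $t$. Choose $j$ with $(L_j-\bar L)v^*\ne0$. On the middle half of its nominal interval, $L_j$ is surely active, and
$$\tfrac d{dt}\mathbb Ex=-(L_j-\bar L)v^*+O(T).$$
The integral of $\|\mathbb Ex-x^*\|^2$ over this half is of order at least $T^3$, as required.

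**Step 5. The upper bound in (ii).** By (13) and (15), $\limsup_k\|d_k\|\lesssim\delta/T^2$. Hence $\mathcal W\lesssim T+\delta/T^2$. We also have
$$\tfrac d{dt}\|u\|^2=-2\|Du\|^2-2e^\top Du\le-\|Du\|^2+\|e\|^2. \tag{17}$$
Over $n=\lceil1/T\rceil$ slots, $u$ differs by $O(1)$ from the homogeneous solution with the same initial value. So (14) and (17) give
$$\|u((k+n)T)\|^2\le(1-cT^2)\|u(kT)\|^2+O(1).$$
Therefore $\mathcal W\lesssim1/T$ as well.

**Step 6. A resonant jitter.** We prove the following claim, using A3 but not A2.

> **C1.** For small $T$ and $0<\epsilon\le T$, there is a jitter sequence with $\delta=\epsilon$, lasting between $1$ and $T^{-2}$ time units, along which the solution from $w_0=\mu_\circ$ reaches $\|x-x^*\|\ge c\,\epsilon/T^2-O(T)$.

Choose $j$ and $\lambda$ with $P_\lambda(L_{j-1}-L_j)v^*\ne0$. Perturb only switch $j$, taking $\xi_{k,j}=\cos(k\omega T)$. By (12),
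$$\Phi_k^\top=\Phi_\circ^\top-T\epsilon\cos(k\omega T)J_j+O(T^3).$$
We shall choose $\omega$ together with an approximate solution of the adjoint recursion.

Work over $\mathbb C$. For integers $r\ge0$, let $E_r$ be the orthogonal projection onto $\ker(\bar M^\top+\imath r\lambda I)$. Only finitely many $E_r$ are nonzero, and $E_0=0$. The choice of $j$ and $\lambda$ gives $E_1\psi_j\ne0$.

Apply (16) with $\Psi=\Phi_\circ^\top$, and write $V=e^{-\imath T\Theta}$ with $\Theta$ Hermitian and bounded. Extend $\Theta$ by zero on the orthogonal complement of $\operatorname{range}P'$. Then $\Theta=\imath\bar M^\top P_{\mathcal Z}+O(T)$. For $r\ge1$, its spectral projection $E_r'$ near $r\lambda$ satisfies
$$E_r'=E_r+O(T),\qquad (\Theta-r\lambda I)E_r'=O(T).$$
Put $E'_0=0$. For unknowns $\ell_r\in\operatorname{range}E_r'$, with $\ell_r=0$ for $r\le0$, consider the eigenvalue problem
$$r\omega\,\ell_r=\Theta\ell_r-\tfrac{\imath\epsilon}{2}E_r'J_j(\ell_{r-1}+\ell_{r+1}),\qquad r\ge1. \tag{18}$$
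The right side is a Hermitian operator, since $J_j$ is real and skew-symmetric. So (18) has an eigenbasis that is orthonormal for $\sum_rr\|\ell_r\|^2$, with real eigenvalues $\omega=\lambda+O(T)$. Because $\|E_1'\psi_j\|\gtrsim1$, one basis vector has $|\ell_1^\top\psi_j|\gtrsim1$. Fix this vector and its eigenvalue $\omega$.

By Proposition 1, there are bounded vectors $b_r$, finitely many of them nonzero, with
$$(\bar M^\top+\imath r\lambda I)b_r=\tfrac12(I-E_r)J_j(\ell_{r-1}+\ell_{r+1}),\qquad r\ge0 .$$
Define the bounded sequence
$$\phi_k=\sum_{r\ge0}e^{\imath kr\omega T}(\ell_r+\epsilon b_r).$$
Recall that $\epsilon\le T$, and that $r\omega I-\Theta$ is $O(T)$ on $\operatorname{range}E'_r$. Up to $O(T^3)$, the coefficient of $e^{\imath kr\omega T}$ in $\Phi_k^\top\phi_{k+1}-\phi_k$ is therefore
$$T\Big(\imath(r\omega I-\Theta)\ell_r+\epsilon(\bar M^\top+\imath r\lambda I)b_r-\tfrac\epsilon2J_j(\ell_{r-1}+\ell_{r+1})\Big).$$
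By (18) and the choice of $b_r$, this equals $\frac{T\epsilon}2(E_r'-E_r)J_j(\ell_{r-1}+\ell_{r+1})=O(T^3)$. Thus
$$\Phi_k^\top\phi_{k+1}=\phi_k+O(T^3)\quad\text{uniformly in }k.$$

Since $d_0=0$, (13) gives $\|d_k\|\lesssim kT\epsilon$, and then
$$\phi_{k+1}^\top d_{k+1}-\phi_k^\top d_k=T\epsilon\Big(\cos(k\omega T)\sum_{r\ge1}e^{\imath kr\omega T}\ell_r^\top\psi_j+O(T+kT^3)\Big).$$
Sum over $k<n_1$. The oscillating geometric sums are $O(1/T)$, so
$$\phi_{n_1}^\top d_{n_1}=T\epsilon\Big(\frac{n_1}2\,\ell_1^\top\psi_j+O\big(1/T+n_1T+n_1^2T^3\big)\Big).$$
Taking $n_1=\lfloor c/T^3\rfloor$ with a small fixed $c$ yields $\|d_{n_1}\|\gtrsim\epsilon/T^2$.

Now run $\lceil1/T\rceil$ slots without jitter. During these slots,
$$d_{n_1+l}=e^{lT\bar M}d_{n_1}+O(T)\|d_{n_1}\|.$$
No nonzero solution of $\dot w=\bar Mw$ has its first component equal to zero on $[0,1]$, since its second component would lie in $\ker\bar L$. So the first component of some $d_{n_1+l}$ has norm $\gtrsim\|d_{n_1}\|$. As $\mu_\circ=O(T)$, this proves C1.

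**Step 7. The lower bound in (ii).** Part (i) with $\delta=0$ gives $\mathcal W\gtrsim T$. For $\delta>0$, take $\epsilon=\min\{\delta,T\}$. Repeat the sequence of C1 infinitely often, separated by increasingly long stretches without jitter. By (15), the states at the ends of these stretches tend to $\mu_\circ$. Hence $\mathcal W\ge c\,\epsilon/T^2-O(T)$. The two bounds together give $\mathcal W\gtrsim T+\epsilon/T^2$. $\square$

### 4.2 Examples

**Example 1.** Let $N=4$ and $m=2$, with
$$h_1=h_2=(1,0)^\top,\qquad h_3=h_4=(0,1)^\top,\qquad z=(1,-1,0,0)^\top .$$
Let $L_0=L_2$ belong to the path 1–2–3–4, and $L_1$ to the path 3–1–4–2. Take $s_1=\frac14$ and $s_2=\frac34$. This is the equal-time alternation used in [9], and both paths are converging.

The mean graph is half the complete graph, and $v^*=\frac12(1,-1,0,0)^\top\otimes h_1$. The space $\mathcal U=\mathcal U_2$ is spanned by
$$\zeta=\tfrac1{\sqrt2}(0,0,1,-1)^\top\otimes h_1,\qquad \zeta'=\tfrac1{\sqrt2}(1,-1,0,0)^\top\otimes h_3 .$$
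The vectors $\sqrt2\,CL_0\zeta=(0,-1,0,0)^\top$ and $\sqrt2\,CL_0\zeta'=(0,0,1,0)^\top$ are independent, so A2 holds. For $A=L_0-\bar L$ we find
$$\|A\zeta\|^2=1,\qquad \zeta^\top A\zeta=\tfrac12,\qquad(\zeta^\top Av^*)^2=\tfrac18 ,$$
so A3 holds too.

Under random jitter, $B$ is a scalar multiple of $A$. Also $K$ is a multiple of $[L_0,\bar L]$, so $\pi(K)=0$. Equation (3) is solved by $S=\sigma\zeta\zeta^\top$ with $(1-\frac14)\sigma=\frac18$. Consequently
$$\lim_{T\to0}\mathcal E=\begin{cases}0,&\delta=0,\\[2pt] 1/12,&0<\delta<1/4,\end{cases}$$
whatever the distribution of the jitter in Theorem 2(i).

**Example 2.** Let $N\ge4$ be even. Cycle with equal durations through $N-1$ perfect matchings that partition the complete graph, as in a round-robin tournament. Then A2 and A3 hold whenever the rows of $H$ are pairwise linearly independent and $e\ne0$.

For A2, the equations $C\zeta=0$ and $CL_j\zeta=0$ for all $j$ give $h_i^\top\zeta_l=0$ for all $i,l$. Hence $\zeta=0$.

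For A3, note that $v^*$ is a positive multiple of $g$. Write $L_0=I-\tau$, where $\tau$ exchanges partners. If $PL_0g=0$, then $\tau g\in\mathcal U^\perp$. This means $(\tau g)_i=b+\alpha_ih_i$ for some vector $b$ and scalars $\alpha_i$. For partners $i,l$, independence of $h_i$ and $h_l$ forces $b=g_i+g_l$. Summing over the pairs gives $b=0$. Then $g=0$, which contradicts $e\ne0$.

## 5 Further Discussions

The simulations of switching between converging graphs in [9] show bounded oscillations. Boundedness can fail once the period is allowed to vary.

**Theorem 3.** *(i) Under every switching signal,*
$$\|u(t)\|^2\le\|u(0)\|^2+\tfrac12\|e\|^2t.$$

*(ii) Under A3, there is a piecewise constant signal cycling through $L_0,\dots,L_q$ such that every solution of (1) satisfies*
$$\limsup_{t\to\infty}\frac{\|x(t)-x^*\|}{\sqrt t}>0 .$$
*Its cycle lengths tend to zero, and its duty cycles tend to their nominal values.*

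*Proof.* Part (i) follows by completing the square in the identity in (17).

For (ii), build the signal in stages. If stage $\nu$ starts at time $t_\nu$, use the sequence of C1 with
$$\epsilon=T=T_\nu:=\min\{T_0,\,1/(\nu+t_\nu)\}.$$
By (i), the state at time $t_\nu$ has norm $O(1+\sqrt{t_\nu})=o(1/T_\nu)$. Its distance from the solution in C1 does not increase during the stage. So $\|x-x^*\|\ge(c-o(1))/T_\nu$ at some time between $t_\nu$ and $t_\nu+T_\nu^{-2}\le2T_\nu^{-2}$. Each stage lasts at least one time unit, so $t_\nu\to\infty$. $\square$

Theorem 3 applies to the two converging paths of Example 1. Sublinear growth under switching was found earlier for discrete-time matrix products, for example by Protasov and Jungers [13].

## 6 Conclusions

When the mean network has undamped modes, speed alone need not make the Arrow-Hurwicz-Uzawa flow a least squares solver. Under A2 and A3, as $T\to0$, one and the same schedule gives an error of order $T$ with exact timing, of order one with random jitter, and of order $1/T$ with worst-case jitter. The limit in the random case is determined exactly by (3).

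Two questions are left open. One is the dependence of the constants in Theorem 2 on the network size. The other is the order of the error when A1 holds but A2 fails.
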